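# The limits of totally unimodular convexification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Totally unimodular (TU) penalties have tight convex envelopes, and these reproduce many structured sparsity norms. We determine, up to logarithmic factors, how well they can approximate the remaining ones. We construct polynomially many groups on $p$ variables whose exclusive norm cannot be approximated within a factor $c\sqrt p/\log^7p$ by any sum of TU envelopes, submodular norms and their $\ell_q$-relaxations. The number of terms, the number of latent variables and the weights are unrestricted. The latent group lasso norm of the same groups is equally far from all sums of TU terms. The exponent $1/2$ is optimal. Both bounds follow from a structural theorem: near the origin, a TU envelope has the same mean, up to a factor $O(\log^5p)$, on all $O(\log p)$-wise independent random supports of a given density.

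## 1 Introduction

A standard way to recover a structured vector $x^\natural\in\mathbb R^p$ from few linear measurements is to minimize a convex regularizer subject to the data. The structure is usually specified by a penalty on the support, which must first be made convex.

El Halabi and Cevher [1] showed that this step is exact for penalties described by TU constraints on the support and on latent binary variables. Their framework complements submodular norms [2] and the $\ell_q$-relaxations of [3]. Its examples include the exclusive norm and the latent group lasso for suitable group structures. For other structures the natural constraint matrix is not TU. This does not exclude a different TU description with more latent variables, an approximate one, or a sum of many simpler regularizers.

Earlier limitations concern narrower classes. Some submodular functions cannot be expressed exactly by graph cuts with latent vertices [4]. Coverage functions can miss a submodular function by a factor $\Omega(p^{1/3}/\log^2p)$ [5]. Submodular functions miss the exclusive penalty of disjoint groups by a factor $\Omega(\sqrt p)$ [6], but that penalty is itself TU. Lower bounds for uncapacitated flow formulations [7] concern their size.

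We prove a limitation that holds at every size.

- TU envelopes cannot distinguish random supports from pseudorandom ones near the origin (Theorem 1).
- Consequently, the three families of regularizers above, even combined, miss an exclusive norm with a polynomial-size linear program by a factor $\sqrt p/\mathrm{polylog}\,p$ (Theorem 2). The plain $\ell_\infty$-norm already approximates that norm within $\sqrt p$.
- No normalized absolute norm is substantially harder (Proposition 1).

## 2 Preliminaries

Let $\mathcal P=\{1,\dots,p\}$, with $p$ sufficiently large. All implied constants are absolute. We write $w(S)=\sum_{j\in S}w_j$, and $x_S$ for the restriction of $x$ to $S$, padded with zeros when needed. Let $\mathrm{clip}(t)=\min\{1,\max\{0,t\}\}$. A seminorm is *absolute* if it depends only on $|x|$. It is then nondecreasing in $|x|$.

**Definition 1 (TU penalty [1]).** For a TU matrix $M$, an integral vector $c$ and a real vector $h$, let
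$$g(x)=\min\{h^T\beta:\ M\beta\le c,\ \beta=(\omega,s)\text{ binary},\ s=\mathbb 1_{\mathrm{supp}(x)}\}.$$

By [1, Proposition 1], its convex envelope on $[-1,1]^p$ is
$$g^{**}(x)=\min\{h^T\beta:\ M\beta\le c,\ 0\le\beta\le1,\ |x|\le s\}.\tag{1}$$
We consider envelopes that are finite near the origin, and subtract a constant so that $g^{**}(0)=0$.

**Definition 2 (TU seminorm).** The TU seminorm of $g$ is $N_g(x)=\lim_{\tau\downarrow0}g^{**}(\tau x)/\tau$.

It is absolute, is at most $g^{**}$, and equals $g^{**}$ near the origin. A *submodular norm* is the Lovász extension, evaluated at $|x|$, of a nondecreasing submodular function $F$ with $F(\emptyset)=0$.

**Definition 3 ($\ell_q$-relaxation).** For an absolute seminorm $N$, let $D_N=\{u\ge0:\ u^Tx\le N(x)\text{ for all }x\}$. For $0<\gamma\le1$, let
$$N^{[\gamma]}(x)=\max_{u\in D_N}\sum_ju_j^\gamma|x_j|.$$

Thus $N^{[1]}=N$. When $N$ comes from a nonnegative set function vanishing at $\emptyset$, this is the relaxation of [3] with $\gamma=1-1/q$.

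**Definition 4 (Composite regularizer).** A composite regularizer $R$ is a finite sum of TU envelopes and of terms $N^{[\gamma]}$, where each $N$ is a TU seminorm or a submodular norm. The exponent $\gamma$ may vary between terms. If every such $N$ is a TU seminorm, $R$ is *TU-composite*. We say that $R$ *$\alpha$-approximates* a norm if $\|x\|\le R(x)\le\alpha\|x\|$ on $[-1,1]^p$.

## 3 A pseudorandom view of sparsity models

### 3.1 Samplers

Fix $r=\lceil21\log_2p\rceil$ and $\varepsilon=p^{-20}$.

**Definition 5 (Sampler).** Let $1\le n\le p$. A random set $A\subseteq\mathcal P$ is a sampler of density $1/n$ if $\frac1{2n}\le\Pr(j\in A)\le\frac2n$ for all $j$, and
$$\Pr\big(w(A)>r+2\|w\|_1/n\big)\le\varepsilon\quad\text{for all }w\in[0,1]^p.\tag{2}$$

Limited independence suffices, by the moment argument of [8].

**Lemma 1.** *If $\Pr(T\subseteq A)\le n^{-r}$ for every $r$-set $T$, then (2) holds with $p^{-21}$ in place of $\varepsilon$.*

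*Proof.* We may assume $m=\|w\|_1/n>0$. Sum $w_{j_1}\cdots w_{j_r}$ over ordered tuples of distinct elements of $A$. The mean of this sum is at most $m^r$. When $w(A)>r+2m$, the sum is at least $(w(A)-r)^r>(2m)^r$. Apply Markov's inequality. ∎

### 3.2 Totally unimodular models

**Theorem 1 (Comparison).** *Let $N$ be a TU seminorm, and let $A$ and $H$ be samplers of the same density. Then*
$$\mathbb E\,N(\mathbb 1_H)\le O(\log^5p)\,\mathbb E\,N(\mathbb 1_A).$$

The penalty may be designed with full knowledge of both distributions, and its size plays no role. The proof is in the appendix.

### 3.3 Submodular models

Submodular functions satisfy one direction of the comparison. This is a form of the correlation gap [9].

**Lemma 2.** *Let $F$ be nondecreasing and submodular with $F(\emptyset)=0$. Let $A$ contain each element independently with probability $1/n$, and let $\Pr(j\in H)\le2/n$ for all $j$. Then $\mathbb EF(H)\le3\,\mathbb EF(A)$.*

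*Proof.* Take $H$ independent of $A$, and put $d_j=F(A\cup\{j\})-F(A\setminus\{j\})$. Then $F(H)\le F(A)+d(H)$ and $d(A)\le F(A)$. Since $d_j$ is independent of the event $j\in A$, we have $\mathbb E\,d(H)\le2\,\mathbb E\,d(A)$. ∎

### 3.4 $\ell_q$-regularized models

**Lemma 3.** *Let $A,H$ be samplers of density $1/n$. Suppose that $N$ is a TU seminorm, or that $N$ is a submodular norm and $A$ is as in Lemma 2. Then*
$$\mathbb EN^{[\gamma]}(\mathbb 1_H)\le O(\log^6p)\,\mathbb EN^{[\gamma]}(\mathbb 1_A).$$

*Proof.* For $t>0$, the minimax theorem gives
$$N_t(x):=\min_{0\le x'\le|x|}\big\{N(x')+t\,\||x|-x'\|_1\big\}=\max_{u\in D_N}\sum_j\min\{u_j,t\}|x_j|.$$
If $N$ is a TU seminorm, so is $N_t$. To see this, make $s$ latent, and add latent variables $\omega'$ of cost $t$ and new support variables $s'\le s+\omega'$. This appends signed unit rows and then signed unit columns, so the matrix stays TU. If $N$ comes from a submodular $F$, then $N_t(\mathbb 1_S)=\min_{T\subseteq S}\{F(T)+t|S\setminus T|\}$ is nondecreasing and submodular. So Theorem 1 or Lemma 2 applies to every $N_t$.

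Scale so that $\max_jN(e_j)=1$, and let $t_l=2^{-l/\gamma}$ for $0\le l\le\lceil2\log_2p\rceil$. For $u\in[0,1]$,
$$\max_l\,t_l^{\gamma-1}\min\{u,t_l\}\ \le\ u^\gamma\ \le\ p^{-2}+2\sum_lt_l^{\gamma-1}\min\{u,t_l\}.$$
Hence $\mathbb EN^{[\gamma]}(\mathbb 1_H)\le1/p+O(\log^6p)\,\mathbb EN^{[\gamma]}(\mathbb 1_A)$. The last expectation is at least $1/(2p)$. ∎

## 4 Dispersive and group sparsity models

### 4.1 The lower bound

For a group structure $\mathfrak G$ covering $\mathcal P$, the exclusive norm and the latent group lasso norm are
$$\|x\|_{\rm ex}=\max_{G\in\mathfrak G}\|x_G\|_1,\qquad \|x\|_{\rm lat}=\min\Big\{\sum_G\omega_G:\ \omega\ge0,\ \sum_G\omega_G\mathbb 1_G\ge|x|\Big\}.$$
They arise in Sections 6.1 and 5.2 of [1].

**Theorem 2 (Inapproximability).** *Let $n$ be a large prime power and $p=n^2$. There is a structure $\mathfrak G$ of at most $p^{42}$ groups, each of size $n$, such that $\alpha=\Omega(\sqrt p/\log^7p)$ whenever*

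*(a) a composite regularizer $\alpha$-approximates $\|\cdot\|_{\rm ex}$, or*

*(b) a TU-composite regularizer $\alpha$-approximates $\|\cdot\|_{\rm lat}$.*

*Proof.* Identify $\mathcal P$ with $\mathbb F_n^2$. The graph of a uniformly random polynomial of degree less than $r$ has marginals $1/n$ and satisfies Lemma 1.

Draw $p^{42}$ such graphs independently. The events in Definition 5 are halfspaces in $\mathbb 1_A$, a class of VC dimension at most $p+1$. The expected largest gap between their empirical and true probabilities is therefore $O(\sqrt{p/p^{42}})$ [10, §8.3], which is less than $\varepsilon/2$. So for some draw, a uniformly random member $G$ of the list is a sampler. Let $\mathfrak G$ be this list.

Let $A$ contain each element independently with probability $1/n$. It is a sampler by Lemma 1. Each fixed group $G_0$ satisfies $\mathbb Ee^{|A\cap G_0|}\le e^{e-1}$, so
$$\mathbb E\|\mathbb 1_A\|_{\rm ex}\le\ln|\mathfrak G|+e-1=O(\log p).\tag{3}$$

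Obtain $R'$ from the regularizer $R$ by replacing each TU envelope with its seminorm. Then $R'(x)=\lim_{\tau\downarrow0}R(\tau x)/\tau$, so $R'$ also $\alpha$-approximates the target norm.

In case (a), Lemma 3 applied to each term gives
$$n\le\mathbb ER'(\mathbb 1_G)\le O(\log^6p)\,\mathbb ER'(\mathbb 1_A)\le O(\alpha\log^7p).$$

In case (b), $\|\mathbb 1_G\|_{\rm lat}\le1$. Summing the covering constraints over $A$ gives $|A|\le\|\mathbb 1_A\|_{\rm lat}\|\mathbb 1_A\|_{\rm ex}$. By (3) and the inequalities of Markov and Chebyshev, $\mathbb E\|\mathbb 1_A\|_{\rm lat}=\Omega(n/\log p)$. Lemma 3 with the two samplers exchanged now gives $n/\log p=O(\alpha\log^6p)$. ∎

**Remark 1.** Taking all polynomials of degree less than $r$ gives an explicit structure with $p^{O(\log p)}$ groups. It loses one more logarithm in (3).

**Remark 2.** The bound also holds for a TU penalty lying between the group $\ell_0$-"norm" of $\mathfrak G$ and $\alpha$ times it. Its envelope dominates $\|\cdot\|_{\rm lat}$ and is at most $\alpha$ on each group, which is all that the proof of (b) uses.

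### 4.2 A matching upper bound

For these groups, $\sqrt p\,\|x\|_\infty$ and $\|x\|_1$ are $\sqrt p$-approximations of the two norms, although they ignore the structure. The ellipsoid argument of [11] gives a general bound of the same order (see also [5]).

**Proposition 1.** *Every absolute norm with $\|e_j\|=1$ for all $j$ is $O(\sqrt{p\log p})$-approximated by a single TU envelope.*

*Proof.* The John ellipsoid is invariant under sign changes. So there are $c_j\in[1/p,1]$ with $|x|_c\le\|x\|\le\sqrt p\,|x|_c$, where $|x|_c^2=\sum_jc_jx_j^2$. Put
$$F(S)=\sqrt{c(S)}=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tc(S)})\,t^{-3/2}\,dt.$$
The bracket is the probability that $S$ meets a random group containing each $j$ independently with probability $1-e^{-tc_j}$. Hence $F$ is a group intersection penalty, which is TU [1, §5.1]. Its envelope is $R(x)=\int_0^\infty F(\{j:|x_j|>t\})\,dt\ge|x|_c$.

For $\|x\|_\infty=1$, split this integral at $1/p$ and apply Cauchy–Schwarz to the upper part. This gives $R(x)\le(1+\sqrt{\ln p})|x|_c$. Take $\sqrt p\,R$. ∎

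## 5 Conclusions

Over normalized absolute norms, the worst-case approximation factor of TU convexification is $p^{1/2+o(1)}$. Latent variables, sums, submodular terms and $\ell_q$-relaxations do not improve the exponent. The power of the logarithm remains open. Our bounds concern the approximation of regularizers, and they do not by themselves give lower bounds on sample complexity.

## Appendix A. Proof of Theorem 1

Let the common density be $1/n$. Put $\Lambda=\mathbb EN(\mathbb 1_A)$, $K=r+4$ and $Q=4Kn$. By (2), both samplers satisfy
$$\Pr(w(A)>K)\le\varepsilon\ \text{ if }w\in[0,1]^p,\ \|w\|_1\le2n;\qquad\Pr(|A\cap Z|>100K)\le\varepsilon\ \text{ if }|Z|\le12Q.\tag{4}$$

### A.1 Reduction to a regular subspace

A subspace $L\subseteq\mathbb R^E$ is *regular* if it is the kernel, or equivalently the range, of a TU matrix. We use two classical facts [12]. First, every nonzero vector of minimal support in $L$ is a multiple of a $\{0,\pm1\}$-vector, called a *circuit*. Second, every $z\in L$ is a nonnegative combination of circuits that *conform* to it, meaning that their nonzero entries have the signs of $z$. The coefficients can be taken integral if $z$ is integral.

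Replace $|x|$ in (1) by a variable $\xi\ge0$. The resulting inequality system in $(\beta,\xi)$ is TU, and it has an optimal point with $\xi=0$. Let $M_0$ consist of the rows tight there, indexed by $E$. Identify $\mathcal P$ with the rows $-\xi_j\le0$. By duality, the objective vector is $-M_0^T\lambda$ for some $\lambda\ge0$.

Let $L$ be the range of $M_0$ and $L_+=L\cap\mathbb R_+^E$. Feasible directions $v$ correspond to vectors $z=-M_0v\in L_+$, so
$$N(x)=\min\{\lambda^Tz:\ z\in L_+,\ z_{\mathcal P}=|x|\}.$$
We call $\lambda^Tz$ the *cost* of $z$. For each outcome of $A$, fix an integral minimizer $z^A$ for $\mathbb 1_A$ and write it as a sum of nonnegative circuits. After discarding those that miss $\mathcal P$, there are at most $p$, and each $j\in A$ lies in exactly one.

For each outcome of $H$, choose $y^H\in D_N$ supported on $H$ with $y^H(H)=N(\mathbb 1_H)$. Then
$$(y^H)^Tz_{\mathcal P}\le\lambda^Tz\qquad(z\in L_+).\tag{5}$$
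Sorting the numbers $\mathbb Ey_j^H$ gives a set $J$ and a number $a$ with $\mathbb Ey_j^H\ge a$ on $J$ and $a|J|\ge\mathbb EN(\mathbb 1_H)/(1+\ln p)$. It suffices to prove
$$a|J|=O(K^4\Lambda).\tag{6}$$

We may assume $a>\Lambda/p$. Monotonicity gives $y_j^H\le N(e_j)\le2n\Lambda\le2p^2a$. Hence, for $j\in J$,
$$\mathbb E[y_j^H\mathbb 1_{\mathcal E}]\ge a/2\quad\text{whenever }\Pr(\mathcal E)\ge1-\varepsilon.\tag{7}$$

We may also assume $|J|>Q$. Indeed, $N(e_j)\ge an/2$ on $J$. If $|J|\le Q$, then (4) gives $\Pr(A\cap J\neq\emptyset)\ge|J|/(400Kn)$, so $\Lambda\ge a|J|/(800K)$.

### A.2 The decomposition tree

We use Seymour's theorem [13] in the tree form of Aprile and Fiorini, including their refinement for cographic pieces ([14]; see also [15, §1.3]). Combined with the usual splitting into 3-connected pieces, it states the following.

> Every regular matroid is obtained by 1-, 2- and 3-sums along the edges of a tree whose nodes are graphic matroids, cographic matroids or copies of the ten-element matroid $R_{10}$. The sums at a node use disjoint sets of elements. At a cographic node that is not graphic, each triangle used in a 3-sum consists of the edges at a vertex of degree three.

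Represent each node $b$ by a regular subspace $L_b$, signed so that $\mathbb 1_\Delta\in L_b$ for each of its 3-sum triangles $\Delta$. Glue neighboring subspaces by equating their shared coordinates and projecting these out. Such sums preserve regularity, and a regular subspace is determined by its matroid up to coordinate signs [16, 17]. So we may assume that the result is $L$.

At a graphic node, $L_b$ is the space of circulations of a digraph. At a cographic node, it is the space of potential differences.

Attach each element of $E$ to its node as a leaf. Deleting a node $b$ partitions $E$ into *branches* $B$. Each branch has a set $\Delta_B$ of zero, one or three coordinates of $L_b$, and a regular subspace $L_B$ obtained by gluing its nodes. For a leaf, $L_B=\{(t,t)\}$. No circuit of $L_B$ is supported on a single element of $\Delta_B$, and $\mathbb 1_{\Delta_B}$ is a circuit when $|\Delta_B|=3$. We have $z\in L$ if and only if some $f\in L_b$ satisfies
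$$(z_B,f_{\Delta_B})\in L_B\quad\text{for all branches }B.\tag{8}$$

**Lemma 4 (Traces).** *Let $z\ge0$ be a circuit of $L$. Either $z$ lies in one branch and (8) holds with $f=0$, or (8) holds for a circuit $f$ of $L_b$ such that each $f_{\Delta_B}$ has at most one nonzero entry and $z_B=0$ whenever $f_{\Delta_B}=0$.*

We call $f$ the *trace* of $z$ at $b$.

*Proof.* If $\mathbb 1_\Delta$ is a three-element circuit of a regular subspace, no circuit $u$ restricts to $(1,0,-1)$ on $\Delta$. Otherwise $u+\mathbb 1_\Delta$ would be supported on an independent set plus one element. It would then have minimal support while having entries $2$ and $1$.

Take any $f$ satisfying (8), and add multiples of the vectors $\mathbb 1_{\Delta_B}$ to make its median zero on each triangle. If $f=0$, every $z_B$ lies in $L$, and minimality gives the first case.

Otherwise take a circuit $f'$ conforming to $f$. It has at most one nonzero entry in each $\Delta_B$. For each such entry, choose a circuit of $L_B$ that contains it and conforms to $(z_B,f_{\Delta_B})$. By the first paragraph, this circuit agrees with $f'$ on $\Delta_B$. These circuits glue to a nonzero $0/1$-vector of $L$ supported within $z$, which must be $z$. ∎

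The class of $z_B$ modulo $L$ is determined by $f_{\Delta_B}$. This gives the following count.

> (★) For a fixed branch $B$, the restrictions to $B$ of sums of at most $p$ nonnegative circuits fall into at most $(2p+1)^3$ classes modulo $L$.

### A.3 Units

Root the tree. A node is *big* if more than $Q$ elements of $J$ lie below it. For a big node $b$, let $J_b$ consist of the elements of $J$ in the subtrees of its children that are not big. These sets partition $J$.

As in [18], join each big node to its big child with the most elements of $J$, if it has a big child. This splits the big nodes into paths. A route from the root changes paths at most $\log_2p$ times. Keep the paths reached after one fixed number of changes, chosen so that they carry $\sum|J_b|\ge|J|/(1+\log_2p)$. The subtrees below their top nodes are disjoint.

Cut each kept path, from the top, into intervals, closing an interval as soon as $\sum|J_b|\ge Q$. Nothing is left over, since the last node has $|J_b|>Q$.

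- If the sum is at most $11Q$, call the interval a *short unit*.
- Otherwise its last node has $|J_b|>10Q$ and carries most of the sum. It has more than ten branches, so it is not $R_{10}$. Keep only this node, and call it a *graphic* or *cographic unit*.

For a unit $U$, let $J_U=\bigcup_{b\in U}J_b$. Its at most two *outer branches* lie above its top node and along the continuation of its path. The remaining elements form its *region* $E_U\supseteq J_U$. The regions are disjoint, $|J_U|\ge Q$, and $\sum_U|J_U|=\Omega(|J|/K)$. Hence (6) follows from the next two statements.

**Proposition 2.** *Summing over short and graphic units, $a\sum|J_U|=O(K^2\Lambda)$.*

**Proposition 3.** *Summing over cographic units, $a\sum|J_U|=O(K^3\Lambda)$.*

## Appendix B. Proof of Proposition 2

We exchange pieces of different solutions, in the spirit of the path exchanges of [7].

Let $m=\sum|J_U|$, which we may assume is positive. A *block* is the set $J_U$ of a short unit, or a nonempty set $J_U\cap B$ for a branch $B$ of a graphic unit. By (4), with probability at least $1-p\varepsilon$, the set $A$ meets every block in at most $100K$ elements.

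**Atoms.** We write $z^A_{E_U}$ as an ordered sum of nonnegative integral vectors, called *atoms*, with two properties. Each atom meets $J_U$ within a single block. All partial sums lie in a set of $O(p^8)$ classes modulo $L$ that does not depend on $A$.

For a short unit, one atom suffices, by (★) applied to the outer branches.

For a graphic unit, process the circuits $z$ of $z^A$ in turn. A circuit that misses $J_U$ or has trace zero is one atom. Otherwise its trace is a cycle, which orders the nonzero $z_B$ cyclically. Cut this cyclic sequence just before each $z_B$ that meets $J_U$, and use the pieces, in order, as atoms.

A partial sum then consists of whole circuits and the part of one circuit along a path. By (8), its class is determined by the ends of the path, because two paths with the same ends differ by a circulation. Each end is among at most $6p$ vertices. Finally, delete the outer branches from all atoms. By (★), this multiplies the number of classes by $O(p^6)$.

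**Segments.** Merge consecutive atoms of a unit into *segments*, closing a segment as soon as its support contains more than $K$ elements of $J_U$. Ignore the remainder. If $A$ meets every block in at most $100K$ elements, the number of segments is at least
$$\frac1{101K}\sum_U\big(|A\cap J_U|-K\big).$$
The sum has mean at least $m/(4n)$, since $|J_U|\ge4Kn$.

The *type* of a segment is its unit together with its class modulo $L$. There are $O(p^{17})$ types. Call a segment $\sigma$ *common* if, with probability greater than $\varepsilon$, a fresh sample of $A$ has a segment of the same type and no greater cost.

For each type, the probability that $A$ has an uncommon segment of that type is at most $\varepsilon$: apply the definition to the most expensive uncommon segment. All exceptional events together thus have probability $O(p^{-3})$. So the expected number of common segments is $\Omega(m/(Kn))$.

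**Exchange.** Let $\sigma$ be common. Let $Z$ consist of the elements of $J_U$ that occur in some segment of its type and no greater cost. Then $\Pr(|A\cap Z|>K)>\varepsilon$, so $|Z|>2n$ by (4). Fix $Z_\sigma\subseteq Z$ of size $\lceil n\rceil$. By (4) and (7),
$$\mathbb E\max_{j\in Z_\sigma}y^H_j\ \ge\ \frac1K\,\mathbb E\big[y^H(Z_\sigma)\,\mathbb 1_{|H\cap Z_\sigma|\le K}\big]\ \ge\ \frac{na}{2K}.$$

Take $A$ and $H$ independent. Replace each common segment $\sigma$ of $z^A$ by a segment of the same type and no greater cost that contains the maximizing $j$. The resulting vector lies in $L_+$, so (5) gives
$$\lambda^Tz^A\ge\sum_\sigma\max_{j\in Z_\sigma}y_j^H.$$
Taking expectations gives $\Lambda=\Omega(am/K^2)$. ∎

## Appendix C. Proof of Proposition 3

We build a vector of $L_+$ with expected cost $O(K^2\Lambda)$ that covers many elements of $H$. Fix a cographic unit $U$. Its branches other than the outer ones are *inner*.

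### C.1 Potentials and their costs

Let $V$ be the vertex set of its graph, without the degree-three centers of the 3-sum triangles. For a branch $B$, let $V_B\subseteq V$ be the set of ends of the arcs in $\Delta_B$, so $|V_B|\le3$. Let $V_0$ be the union of $V_B$ over the outer branches.

A vector $u\in\mathbb R^B$ *fits* $\pi\in\mathbb R^V$ if $u$, together with the differences of $\pi$ on $\Delta_B$, lies in $L_B$. The potential at a center is irrelevant, because $\mathbb 1_{\Delta_B}\in L_B$. Fitting is a linear relation that depends only on the restriction of $\pi$ to $V_B$, modulo constants. By (8), a vector lies in $L$ if all its branches fit one potential.

Let $I$ index the pairs $i=(A_i,z^i)$, where $A_i$ is an outcome of $A$ and $z^i$ is one of its circuits. Give $i$ the mass $\mu_i=\Pr(A=A_i)$. By Lemma 4, there is a *cut* $X_i\subseteq V$ such that every $z^i_B$ fits $\mathbb 1_{X_i}$. Put
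$$\nu(v,v')=\mu\{i:\ v\in X_i,\ v'\notin X_i\}.$$

Let $\kappa_B(\pi)\in[0,\infty]$ be the least cost of a nonnegative vector on $B$ that fits $\pi$. This function is sublinear. Following a construction in [5], for distinct $v,v'\in V_B$ set
$$c_B(v,v')=\min\{\kappa_B(\mathbb 1_X):\ X\subseteq V_B,\ v\in X,\ v'\notin X\}.$$
With the convention $\infty\cdot0=0$, we claim
$$\kappa_B(\pi)\le\sum_{v,v'}c_B(v,v')(\pi_v-\pi_{v'})_+,\qquad\sum_{v,v'}c_B(v,v')\,\nu(v,v')\le2\,\mathbb E\lambda^Tz_B^A.\tag{9}$$

By decomposing into level sets, it suffices to prove the first inequality for $\pi=\mathbb 1_X$. It is immediate if $X$ is trivial or attains one of the minima on the right. Otherwise $|V_B|=3$, and the indicators of the two minimizers add up to $\mathbb 1_X$ modulo constants, so sublinearity applies. The second inequality holds because each cut $X_i$ contributes at most two pairs, each of weight at most $\lambda^Tz^i_B$.

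For $j\in J_U$, let $B(j)$ be its branch. There is a pattern $Y_j\subseteq V_{B(j)}$ for which
$$I_j=\{i:\ z_j^i=1,\ X_i\cap V_{B(j)}=Y_j\}$$
has mass at least $1/(16n)$. Let $u^j$ be the cheapest $z^i_{B(j)}$ with $i\in I_j$. It fits $\mathbb 1_{Y_j}$ and has a $1$ at $j$. Summing over all cographic units,
$$\sum_j\lambda^Tu^j\le16n\,\mathbb E\sum_{U,B}|A\cap J_U\cap B|\;\lambda^Tz^A_B=O(Kn\Lambda).\tag{10}$$
Here we used (4), together with $\lambda^Tz^A\le2p^2\Lambda$ on the exceptional event.

### C.2 Cells

Let $\delta=10^{-4}/K$ and $t=\lceil3\delta^{-1}\ln p\rceil=O(K^2)$. Draw $t$ independent copies of $A$, shared by all units and independent of $H$. Let $z^0$ be twice the sum of their solutions. Let $\Pi$ be the sum of $\mathbb 1_{X_i}$ over all their circuits, so that $z^0$ fits $2\Pi$. Let $k(v,v')$ count the sampled cuts that contain $v$ and not $v'$. Then $\mathbb Ek=t\nu$.

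The sampled cuts partition $V$ into *cells*: two vertices share a cell if no sampled cut separates them. Call the vertices of $V_0$ and of the sets $V_{B(j)}$ *relevant*. There are at most $3p+6$ of them.

Call $U$ *good* if, for any two relevant vertices in one cell, a fresh sample of $A$ has a cut separating them with probability at most $\delta$. By a union bound, $U$ is good with probability at least $1/2$.

Obtain $S$ from $H$ by keeping each element independently with probability $1/(200K)$. Then $\Pr(j\in S)\le1/(Kn)$.

**Lemma 5 (Local potential).** *Fix the $t$ samples, and suppose that $U$ is good. There are a set $J_U^*\subseteq J_U$ with $|J_U^*|\ge|J_U|/4$, and sets $W_j\subseteq J_U\setminus\{j\}$ with $|W_j|\le n$ for $j\in J_U^*$, none depending on $S$. There are also potentials $\varphi^S\in\mathbb R^V$ that vanish on $V_0$, take values in an interval of length one, and satisfy the following for $v,v'$ in the same cell.*

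*(i) $\mathbb E(\varphi^S_v-\varphi^S_{v'})_+=O(K^2)\,\nu(v,v')$.*

*(ii) If $j\in S\cap J_U^*$, $S\cap W_j=\emptyset$, $v\in Y_j$ and $v'\in V_{B(j)}\setminus Y_j$, then $\varphi^S_v-\varphi^S_{v'}=1$.*

### C.3 Assembly

In a good unit, call $j\in S\cap J_U^*$ *served* if $S$ contains no other element of $W_j\cup(J_U\cap B(j))$. Each branch has at most one served element.

Put $\pi=2\Pi+\varphi^S$, and redefine $z^0$ on each inner branch $B$ as follows.

- If $B$ has no served element, let $\pi'=\pi$ and use the cheapest nonnegative vector that fits $\pi'$.
- If $j\in B$ is served, let $\pi'=\pi-\mathbb 1_{Y_j}$ and use $u^j$ plus the cheapest nonnegative vector that fits $\pi'$.

For $v,v'\in V_B$ we have
$$(\pi'_v-\pi'_{v'})_+\le4k(v,v')+\mathbb 1_{\text{same cell}}\,(\varphi^S_v-\varphi^S_{v'})_+.\tag{11}$$
Within a cell, $\Pi$ is constant. Subtracting $\mathbb 1_{Y_j}$ raises the difference only if $v'\in Y_j$ and $v\notin Y_j$, and then the difference is zero by (ii). Across cells, the difference is at most $2k(v,v')-2k(v',v)+2$, and at least one of the two counts is positive. This proves (11).

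By (9), (11) and (i), the required vectors exist almost surely. Every new branch vector fits $\pi$. So do the unchanged outer branches, because $\varphi^S$ vanishes on $V_0$. The change to $z^0$ therefore lies in $L$ and is supported on $E_U$.

The regions are disjoint, so making these changes at all good units gives a vector $z\in L_+$. By (9), (10), (11) and (i),
$$\mathbb E\lambda^Tz\le2t\Lambda+O(t+K^2)\Lambda+O(\Lambda)=O(K^2\Lambda).$$

Now fix the samples and $j\in J_U^*$. The set $W_j\cup(J_U\cap B(j))$ has at most $2Q$ elements. Except with probability $\varepsilon$, it contains at most $100K$ elements of $H$. Given such an $H$ containing $j$, the element $j$ is served with probability at least $1/(400K)$, and then $z_j\ge1$. By (7), $\mathbb E[y_j^Hz_j]\ge a/(800K)$.

Sum over $j$, average over the samples and apply (5). This gives $a\sum|J_U|/K=O(K^2\Lambda)$. ∎

## Appendix D. Proof of Lemma 5

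We label each vertex by the cuts that contain it, and apply a monotone Lipschitz function to the label. The link between cuts and Lipschitz extension is familiar from vertex sparsification [19]. The saturation step below is a continuous analogue of Razborov's closure operation [20].

**Orientation.** Since $|V_{B(j)}|\le3$, at most one cell meets both $Y_j$ and $V_{B(j)}\setminus Y_j$. Assign $j$ to that cell. If there is none, call $j$ *free*, and note that (ii) is vacuous for it.

Choose a relevant vertex $v_C$ in each cell $C$ that has one. An element $j$ assigned to $C$ is *positive* if $I'_j=\{i\in I_j:v_C\notin X_i\}$ has mass at least $1/(32n)$.

We may assume that at least half of $J_U$ is free or positive. Otherwise, complement all cuts and patterns, which makes every other element positive, and negate the potential obtained. This preserves all assertions of the lemma.

**A monotone map.** Fix a cell $C$, with positive elements $J_C$. For $\ell\in[0,1]^I$ and $j\in J_C$, let $\psi_j(\ell)$ be the $\mu$-weighted mean of $\ell$ over $I'_j$, and put
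$$w^0_j(\ell)=p^{4(\psi_j(\ell)-1)}.$$
For $w\in[0,1]^{J_C}$, define
$$\eta_i(w)=\mathrm{clip}(w(A_i)-K),\qquad T_\ell(w)=w^0(\ell\vee\eta(w)),$$
where $\vee$ is the entrywise maximum.

The map $T_\ell$ is continuous, and nondecreasing in both $\ell$ and $w$. Its least fixed point $w^\ell$ is therefore nondecreasing in $\ell$, and $w^\ell\ge T_\ell(0)=w^0(\ell)$.

Suppose that $w\le w'$ and $\|w'\|_1\le2n$. Then $\eta_i(w')-\eta_i(w)$ is at most $\|w'-w\|_1$, and it vanishes unless $w'(A_i)>K$. The indices in $I_j'$ belong to distinct outcomes of $A$. By (4), each $\psi_j$ thus changes by at most $32n\varepsilon\|w'-w\|_1$, so
$$\|T_\ell w'-T_\ell w\|_1\le128\,pn\varepsilon\ln p\;\|w'-w\|_1\le p^{-3}\|w'-w\|_1.\tag{12}$$

Now suppose that $w\le T_\ell w$, $w\le w^\ell$, $\|w\|_1\le n$ and $d=\|T_\ell w-w\|_1\le n/2$. The iterates of $T_\ell$ from $w$ increase to $w^\ell$. By induction using (12), they stay within $2d$ of $w$, and so have norm at most $2n$. Thus $\|w^\ell-w\|_1\le2d$. We use this twice.

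(a) *If $\|w^0(\ell)\|_1\le n$, then $\|w^\ell-w^0(\ell)\|_1\le1/p$.*

Start from $w=T_\ell(0)$. Then (12) gives $d\le p^{-3}n$.

(b) *If $\|w^\ell\|_1\le n$ and $\ell'=\ell+\tau e_i\in[0,1]^I$ with $0\le\tau\le p^{-3}$, then $\|w^{\ell'}-w^\ell\|_1=O(K^2n\mu_i\tau)$.*

Iterate $T_{\ell'}$ from $w=w^\ell$. If $w(A_i)\ge K+1$, then $\eta_i(w)=1$ and $d=0$. Otherwise only coordinates $j\in A_i$ change, each by a factor at most $\exp(128n\mu_i\tau\ln p)$. Hence $d\le256(K+1)n\mu_i\tau\ln p$.

**The potential.** Put
$$\Phi_S(\ell)=\mathrm{clip}\big(2w^\ell(S)+2\|w^\ell\|_1/n-1\big).$$
This function is nondecreasing in $\ell$, and equals $1$ when $\|w^\ell\|_1\ge n$. Raise one coordinate at a time in small steps, using (b) and $\Pr(j\in S)\le1/n$. For all $\ell\le\ell'$ this gives
$$\mathbb E[\Phi_S(\ell')-\Phi_S(\ell)]=O(K^2)\sum_i\mu_i(\ell'_i-\ell_i).\tag{13}$$

For $v\in C$, let $\ell^v_i=\mathbb 1_{v\in X_i}$ and $\varphi^S_v=\Phi_S(\ell^v)$. This is zero if $J_C$ is empty. If the resulting potential is nonzero somewhere on $V_0$, reset it to zero on all of $V$.

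Apply (13) to the entrywise minimum of $\ell^v$ and $\ell^{v'}$, and to $\ell^v$. By monotonicity this proves (i), since resetting can only reduce its left side.

**Separation.** For relevant $v\in C$, let $Z_v=\{j\in J_C:\psi_j(\ell^v)>1/2\}$. For each $j\in Z_v$, with probability at least $1/(64n)$, the set $A$ contains $j$ and has a cut separating $v$ from $v_C$. Goodness and (2) give
$$\frac{|Z_v|}{64n}\le\delta\Big(K+\frac{2|Z_v|}n\Big)+p\varepsilon,$$
so $|Z_v|\le n/100$. Outside $Z_v$ we have $w_j^0(\ell^v)\le p^{-2}$. By (a),
$$S\cap Z_v=\emptyset\quad\Longrightarrow\quad\Phi_S(\ell^v)=0.\tag{14}$$

Let $Z_0=\bigcup_{v\in V_0}Z_v$, and let $J_U^*$ consist of the free and positive elements outside $Z_0$. Then $|J_U^*|\ge|J_U|/2-n\ge|J_U|/4$.

For free $j$, take $W_j=\emptyset$. For positive $j\in J_U^*$ assigned to $C$, let $W_j$ be the union of $Z_0$ and the sets $Z_{v'}$ with $v'\in C\cap(V_{B(j)}\setminus Y_j)$. Then $|W_j|\le n$. Also $j\notin W_j$, because $\psi_j(\ell^{v'})=0$ for these $v'$.

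If $S\cap W_j=\emptyset$, then (14) shows that no reset occurs and that $\varphi^S_{v'}=0$ for these $v'$. For $v\in C\cap Y_j$ we have $\psi_j(\ell^v)=1$, so $w_j^{\ell^v}=1$. Hence $\varphi_v^S=1$ when $j\in S$. This proves (ii). ∎
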